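# Kernels Admitting η-Proximal Mappings for All Convex Functions and Solvability of a System of Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine all kernels $\eta$ for which every proper lower semicontinuous convex function has an everywhere defined, single-valued $\eta$-proximal mapping. No continuity, skewness or monotonicity of $\eta$ is assumed. The kernels are exactly $\eta(v,w)=B(v-w)+\omega(v,w,\cdot)$, where $B$ is bounded, linear and coercive and $\omega$ is a bounded alternating trilinear form. If only indicator functions are used, the answer is the same up to a scalar weight, except in dimension two, which we classify separately. As a consequence, Zahoor's existence theorem for a system of variational inclusions covers the $\eta$-subdifferentials of all such functions only when the kernel is linear. For an affine family of these systems we find the exact condition for unique solvability.

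**Keywords:** System of variational inclusions; Maximal $\eta$-monotone mapping; $\eta$-proximal mapping; Variational-like inequality; Existence criteria

## 1. Introduction

Resolvent methods for variational inclusions, such as that of Hassouni and Moudafi [6], rest on Moreau's theorem [13]: every proper lower semicontinuous convex function on a Hilbert space has a proximal mapping. Lee, Ansari and Yao [11] and Ding and Luo [2] replaced the difference $v-w$ in its definition by a kernel $\eta(v,w)$. Huang and Fang [7] introduced maximal $\eta$-monotone mappings, and Zahoor [16] used them to solve a system of three inclusions. In [16] the existence of the resolvent is a hypothesis. The results known to us that verify such a hypothesis for general kernels give sufficient conditions, for example affinity in one variable [15] or diagonal quasiconcavity [2], together with continuity.

We ask how far the kernel can be generalized without losing Moreau's theorem, or the theorem on projection onto closed convex sets. Theorems 4.1–4.3 answer both questions for arbitrary kernels on arbitrary real Banach spaces. Some nonlinear kernels survive, such as $v-w+v\times w$ on $\mathbb R^3$. Under the hypotheses of [16], however, Moreau's theorem survives only for linear kernels, and every other kernel fails on a linear function restricted to a triangle (Theorem 4.4). Theorem 4.5 gives the corresponding limit for the system.

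The closest earlier converses concern the kernel $J(v-w)$, where $J$ is the duality mapping of a smooth norm. Its projections are the sunny nonexpansive retractions (Bruck [1]). In dimension at least three their existence forces a Hilbert norm by Kakutani's theorem [8], while normed planes are exceptional (Karlovitz [10]). Our kernels need not come from a norm or be translation invariant. The use of projective geometry to obtain a bilinear form follows an idea of Kakutani and Mackey [9]. The sufficiency parts of Theorems 4.1 and 4.2 are routine, and the main contribution is necessity.

## 2. Preliminaries and Basic Results

Let $X\neq\{0\}$ be a real Banach space and $\langle x,f\rangle$ the pairing of $X$ with $X^*$. A real Hilbert space $H$ is identified with its dual. We write $\Gamma(X)$ for the proper lower semicontinuous convex functions on $X$ and $\iota_K$ for the indicator function of $K$. A *triangle* is the convex hull of one, two or three points.

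**Definition 2.1.** A *kernel* is any mapping $\eta:X\times X\to X^*$. It is

(i) *skew* if $\eta(v,w)=-\eta(w,v)$;

(ii) *positive* if $\langle v-w,\eta(v,w)\rangle>0$ for $v\ne w$;

(iii) *$\delta$-strongly monotone* if $\langle v-w,\eta(v,w)\rangle\ge\delta\|v-w\|^2$, where $\delta>0$;

(iv) *$\tau$-Lipschitz* if $\|\eta(v,w)\|\le\tau\|v-w\|$.

A mapping $M:X\to2^X$ is *maximal $\eta$-monotone* if $\langle p-q,\eta(v,w)\rangle\ge0$ whenever $p\in M(v)$ and $q\in M(w)$, and $I+\rho M$ is onto for every $\rho>0$.

**Definition 2.2.** For $\phi\in\Gamma(X)$ and $w\in\operatorname{dom}\phi$, put
$$\partial_\eta\phi(w)=\{p\in X:\ \langle p,\eta(v,w)\rangle\le\phi(v)-\phi(w)\ \ \forall v\in X\},$$
and let $\partial_\eta\phi(w)$ be empty elsewhere. We call $w\in\operatorname{dom}\phi$ an *$\eta$-proximal point* of $u$ if
$$\langle u-w,\eta(v,w)\rangle\le\phi(v)-\phi(w)\qquad\forall v\in X.\tag{2.1}$$
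The kernel has the *proximal property* if (2.1) has exactly one solution for all $u\in X$ and $\phi\in\Gamma(X)$. It has the *projection property* if this holds whenever $\phi=\iota_K$ with $K$ nonempty, closed and convex.

Inequality (2.1), with the requirement of uniqueness, is [16, Definition 2.3], with $\rho$ absorbed in $\phi$. For a skew positive kernel uniqueness is automatic, as one sees by adding the inequalities for two solutions.

**Definition 2.3.** Let $B:X\to X^*$ be bounded and linear with $\langle x,Bx\rangle>0$ for $x\neq0$, and let $\omega$ be a bounded alternating trilinear form on $X$. We put
$$\eta_{B,\omega}(v,w)=B(v-w)+\omega(v,w,\cdot).$$
We call $B$ *coercive* if $\langle x,Bx\rangle\ge\beta\|x\|^2$ for some $\beta>0$. A *weight* is a function $\lambda:X\times X\to[0,\infty)$ such that, whenever $v\ne w$, the segment $(w,v]$ contains a point $v'$ with $\lambda(v',w)>0$.

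The system of [16] asks for $u,v,w\in H$ such that
$$\begin{aligned}0&\in g(u)-g(v)+\rho_1[N_1(u,v)+M(g(u))],\\0&\in g(v)-g(w)+\rho_2[N_2(v,w)+M(g(v))],\\0&\in g(w)-g(u)+\rho_3[N_3(w,u)+M(g(w))].\end{aligned}$$
(Both $N_2(u,w)$ and $N_2(v,w)$ appear in [16]; the choice is immaterial here.) Take $g=I$, $\rho_i=1$, $M=\partial_\eta\phi$ and $N_i(s,t)=t+Tt-z$, where $z\in H$ and $T$ is linear with $\|T\|<1$. Each $N_i$ is then strongly monotone and Lipschitz in its second argument, and the system becomes
$$z\in u+Tv+\partial_\eta\phi(u),\qquad z\in v+Tw+\partial_\eta\phi(v),\qquad z\in w+Tu+\partial_\eta\phi(w).\tag{2.2}$$

We shall use three known results.

**Lemma 2.4** (Lions–Stampacchia; see [4, Chapter I]). *Let $a$ be a bounded coercive bilinear form on $H$, let $f\in H$ and let $\phi\in\Gamma(H)$. There is exactly one $w\in\operatorname{dom}\phi$ with $a(w,v-w)+\phi(v)-\phi(w)\ge\langle v-w,f\rangle$ for all $v$.*

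**Lemma 2.5** (Fundamental theorem of projective geometry [3]). *Let an injective mapping between the projective spaces of two real vector spaces take collinear points to collinear points. If its image is not contained in a line, it is induced by an injective linear mapping.*

**Lemma 2.6** (Lindenstrauss–Tzafriri [12]). *A Banach space in which every closed subspace is complemented is isomorphic to a Hilbert space.*

## 3. Structure of the Kernel

The first two lemmas are needed in a slightly wider setting. Let $Y$ be a Banach space containing $X$, and let $\zeta:X\times X\to Y^*$ be any mapping. For convex $K\subset X$ and $w\in K$, define the closed convex cone
$$\mathcal N_K(w)=\{n\in Y:\ \langle n,\zeta(v,w)\rangle\le0\ \ \forall v\in K\}.$$
We say that $u\in Y$ *projects* to $w$ on $K$ if $u-w\in\mathcal N_K(w)$. Our hypothesis is

**(T)** every $u\in Y$ has exactly one projection on every triangle in $X$.

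**Lemma 3.1.** *Assume* (T). *Then $\zeta(w,w)=0$ for all $w$. Each oriented line $L\subset X$ has a unit functional $d_L\in Y^*$, positive on the direction of $L$ and changing sign with the orientation. There is a weight $\lambda$ such that*
$$\zeta(v,w)=\lambda(v,w)\,d_L\quad\text{when }v\neq w\text{ and }L\text{ runs from }w\text{ to }v.\tag{3.1}$$

**Proof.** Taking $K=\{w\}$ gives $\zeta(w,w)=0$. Write $L=\{w_0+tx:t\in\mathbb R\}$ and identify its points with their parameters. Let $K\subset L$ be a nondegenerate segment. Each point of $K$ projects to itself, so uniqueness gives
$$x\in\mathcal N_K(t)\Rightarrow t=\max K,\qquad -x\in\mathcal N_K(t)\Rightarrow t=\min K.\tag{3.2}$$

For $f\in Y$ and $t\in K$, put
$$C(t)=C_K^f(t)=\{s\in\mathbb R:\ sx+f\in\mathcal N_K(t)\}.$$
For $\rho>0$, the point $w_0+rx+\rho f$ projects to $t$ exactly when $r\in t+\rho C(t)$. Thus the sets $t+\rho C(t)$ partition $\mathbb R$ for every $\rho>0$. Disjointness makes $C$ monotone, and covering makes it maximal monotone. Its domain $D$ is therefore an interval.

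*Step 1. If $C$ is bounded on $\operatorname{int}D$, then $D=K$ and $-x\in\mathcal N_K(\min K)$.* Since $I+C$ is onto and $C$ is monotone, the left endpoint $a$ of $D$ belongs to $D$ and $C(a)$ is unbounded below. The cone $\mathcal N_K(a)$ is closed, so it contains $-x$. By (3.2), $a=\min K$. The right endpoint is treated in the same way. In particular, $D$ is never a single point.

*Step 2. $C$ is single-valued and constant on $\operatorname{int}D$.* Let $K'\subset\operatorname{int}D$ be a nondegenerate segment. By monotonicity, $C$ is bounded on $K'$. If $t\in\operatorname{int}K'$, $s\in C(t)$ and $s'\in C_{K'}^{-f}(t)$, then $(s+s')x\in\mathcal N_{K'}(t)$, so $s'=-s$ by (3.2). Step 1 therefore applies to $C_{K'}^{-f}$ and shows that its domain is $K'$. On $\operatorname{int}K'$, the mapping $C=-C_{K'}^{-f}$ is thus single-valued, nondecreasing and nonincreasing.

By the two steps, $C_K^f$ equals a constant $s(f)$ on $\operatorname{int}K$. Since $\mathcal N_K(t)$ is a convex cone, $s$ is additive and positively homogeneous, hence linear, and $s(x)=-1$. So for all $t\in\operatorname{int}K$, the cone $\mathcal N_K(t)=\ker s$ is one closed hyperplane not containing $x$. This hyperplane does not depend on $K$, since shrinking $K$ can only enlarge the cone. Let $d_L$ be the unit functional that vanishes on it and is positive on $x$.

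Any $v,w\in L$ lie inside some segment, so $\zeta(v,w)$ is a multiple of $d_L$. For $K=[w,v]$ with $w<v$, Step 1 gives $-x\in\mathcal N_K(w)$, and (3.2) gives $x\notin\mathcal N_K(w)$. Hence the multiples are nonnegative and form a weight. ∎

Write $\Phi_w(x)=d_L$ for the line $L$ through $w$ with direction $x\ne0$. Then $\Phi_w$ is odd and $\langle x,\Phi_w(x)\rangle>0$. For every convex $K$,
$$\mathcal N_K(w)=\{n:\ \langle n,\Phi_w(v-w)\rangle\le0\ \ \forall v\in K\setminus\{w\}\}.\tag{3.3}$$
In particular, this cone depends only on the part of $K$ near $w$.

**Lemma 3.2.** *Assume* (T). *Let $P\subset X$ be a two-dimensional subspace, let $0\ne x\in P$, and let $P^+$ be a component of $P\setminus\mathbb Rx$. The restrictions of the functionals $\Phi_w(y)$, $y\in P^+$, to $\ker\Phi_w(x)$ are nonnegative multiples of one functional. Consequently, $\Phi_w(P\setminus\{0\})$ spans a space of dimension at most two.*

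**Proof.** Let $n\in\ker\Phi_w(x)$, $u=w+n$ and $L=w+\mathbb Rx$. Choose a triangle $K\subset w+P$ with $w$ in its interior and one vertex on $L$. The line cuts $K$ into two triangles. The projection $p$ of $u$ on $K$ lies in one of them. Let $q$ be the projection of $u$ on the other triangle $K'$.

If $q\notin L$, then $K$ and $K'$ agree near $q$. By (3.3), $q=p$, which is impossible because the two triangles meet only along $L$. So $q\in L$. Both $q$ and $w$ are then projections of $u$ on $K\cap L$, whence $q=w$.

Thus $\langle n,\Phi_w(y)\rangle\le0$ for all $y$ on one side of $\mathbb Rx$. By oddness, this quantity does not take both signs on $P^+$. This holds for every $n\in\ker\Phi_w(x)$, and two nonzero functionals that never take opposite signs are positively proportional. ∎

For the rest of this section, $Y=X$ and $\zeta=\eta$. We can restrict $\eta$ to a finite-dimensional affine subspace $V$: choose an origin and an inner product in $V$, and restrict the functionals $\eta(v,w)$, $v,w\in V$, to $V$. The restriction inherits (T) and the projection property. It also inherits (iii) and (iv) of Definition 2.1, with other constants.

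In a plane, we regard the normalized restriction of $d_L$ as a unit vector, denoted again by $d_L$. Let $x_L$ be the unit direction of $L$. Let $R$ be rotation by $\pi/2$, and put $[a,b]=\langle Ra,b\rangle$. We consider the conditions

**(O)** $[x_L,x_{L'}]\,[d_L,d_{L'}]\ge0$ for all oriented lines $L,L'$ in the plane;

**(A)** $\inf_L\langle x_L,d_L\rangle>0$.

Neither depends on the inner product chosen.

**Lemma 3.3.** *Assume* (T). *Then* (O) *holds in every plane. Condition* (A) *holds in every plane if $\eta$ has the projection property, or if $\eta$ is $\delta$-strongly monotone and $\tau$-Lipschitz.*

**Proof.** Condition (O) is trivial for parallel lines, so let $L$ and $L'$ meet at $w$. By Lemma 3.2, $[d_L,\Phi_w(y)]$ does not take both signs on the half-plane $[x_L,y]>0$. The vector $y=Rd_L$ lies in this half-plane and gives the value $\langle y,\Phi_w(y)\rangle>0$. This proves (O).

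Under the second hypothesis, (A) is immediate. Assume the projection property and suppose that (A) fails. In suitable orthonormal coordinates, there are lines with $x_{L_k}\to(1,0)$ and $d_{L_k}\to(0,1)$. Let $x_L$ lie in the open first quadrant, and write $d_L=(d_1,d_2)$. Passing to the limit in (O) gives $d_1\le0$, and then $\langle x_L,d_L\rangle>0$ gives $d_2>0$.

Let $K=\{(s,t):s>0,\ t\le-1/s\}$. For every $w\in K$, some $v\in K$ has both coordinates larger than those of $w$. The line from $w$ to $v$ satisfies $\langle-w,d_L\rangle>0$. By (3.3), the origin has no projection on $K$, a contradiction. ∎

**Lemma 3.4.** *Let $\dim X\ge3$. Assume* (T), *and* (A) *in every plane. Then $\eta=\lambda\eta_0$, where $\lambda$ is a weight and $\eta_0$ is skew, positive and affine in its first variable.*

**Proof.** *Step 1. $\Phi_w$ is injective on projective space.* Otherwise, by oddness, $\Phi_w(x)=\Phi_w(x')$ for some independent $x,x'$. Take $w$ as origin and restrict to a three-dimensional space containing $x,x'$. Write $\Phi$ for the resulting mapping and $d=\Phi(x)$. Scale so that $\langle x,d\rangle=\langle x',d\rangle=1$.

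If $y\in(x,x')$, then $x$ and $-x'$ lie on the same side of $\mathbb Ry$. Their images are $d$ and $-d$, so Lemma 3.2 gives $\Phi(y)=\pm d$. Positivity selects the plus sign. Thus $\Phi=d$ on $[x,x']$.

Let $m=(x+x')/2$ and $U=d^\perp\setminus\mathbb R(x-x')$, and fix $y\in U$. By (A) in $\operatorname{span}\{m,y\}$, some $z=m+ty$ has $\Phi(z)\ne d$. By positivity, $\Phi(z)\neq-d$ as well. For $y'\in U$ near $y$, the line $z+\mathbb Ry'$ meets $[x,x']$. Also $\Phi(y')\ne\pm d$, by positivity. Lemma 3.2, applied to $\operatorname{span}\{z,y'\}$, gives
$$\operatorname{span}\{d,\Phi(y')\}=\operatorname{span}\{d,\Phi(z)\}.$$

The plane $\operatorname{span}\{d,\Phi(y)\}$ is therefore locally constant on $U$. It is even in $y$, so it is constant. Its unit normal $n$ lies in $d^\perp$, and $\langle n,\Phi(y)\rangle=0$ for all $y\in U$. Letting $y\to n$ contradicts (A) in the plane $d^\perp$.

*Step 2. $\Phi_w$ is induced by a linear mapping.* By Lemma 3.2, $\Phi_w$ preserves collinearity. Its image is not contained in a projective line, since any two functionals have a common null vector $x\neq0$, whereas $\langle x,\Phi_w(x)\rangle>0$. Lemma 2.5 gives an injective linear $A_w:X\to X^*$ with $A_wx$ parallel to $\Phi_w(x)$. The quadratic form $q_w(x)=\langle x,A_wx\rangle$ vanishes only at $0$, so we may take it positive. Then $A_wx$ is a positive multiple of $\Phi_w(x)$.

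*Step 3. Normalization.* Let $v\ne w$, restrict to a plane through both points, and view $A_v,A_w$ as invertible $2\times2$ matrices. By (O),
$$[y,y']\,[A_vy,A_wy']\ge0\qquad\text{for all }y,y'.$$
Letting $y'\to y$ from both sides gives $[A_vy,A_wy]=0$ for all $y$. Hence the two matrices are proportional. The factor is $q_v(v-w)/q_w(v-w)$, which does not depend on the plane. So $q_v$ and $q_w$ are proportional on $X$, and we rescale each $A_w$ to make all these forms equal.

Now $A_v(v-w)$ and $A_w(v-w)$ are positive multiples of the same $d_L$ and take the same value at $v-w$. They are therefore equal, and $\eta_0(v,w)=A_w(v-w)$ has the required properties. ∎

**Lemma 3.5.** *A skew positive kernel $\eta_0$ that is affine in its first variable has the form $\eta_{B,\omega}$.*

**Proof.** The mapping $Bx=\eta_0(x,0)$ is linear. By skewness, $\Omega(v,w)=\eta_0(v,w)-B(v-w)$ is affine in each variable and vanishes when either is zero. So it is a skew bilinear mapping. For $x\ne0$ and every $w$,
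$$0<\langle x,\eta_0(w+x,w)\rangle=\langle x,Bx\rangle+\langle x,\Omega(x,w)\rangle.$$
The last term is linear in $w$, so it vanishes. Hence $\omega(x,y,z)=\langle z,\Omega(x,y)\rangle$ is alternating. It is continuous in $z$, therefore in each variable, and so it is bounded by the uniform boundedness principle.

Finally, let $x_n\to0$ and $Bx_n\to f$. Positivity at $x_n+ty$ gives $t\langle y,f\rangle+t^2\langle y,By\rangle\ge0$ for all $t$ and $y$, so $f=0$. By the closed graph theorem, $B$ is bounded. ∎

**Lemma 3.6.** (a) *If $\eta_{B,\omega}$ has the projection property, then $B$ is coercive.*

(b) *If, for some $c>0$ and all $v,w$,*
$$\langle v-w,\eta_{B,\omega}(v,w)\rangle\ge c\,\|v-w\|\,\|\eta_{B,\omega}(v,w)\|,\tag{3.4}$$
*then $\omega=0$ and $B$ is coercive.*

**Proof.** (a) Let $E$ be a closed subspace and $a\in X$. Since $\omega(v,w,w)=0$, the projection of $0$ on $a+E$ belongs to the closed subspace
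$$E'=\{w:\ \langle w,By\rangle=0\ \ \forall y\in E\}.$$
Also $E\cap E'=\{0\}$. Thus $X=E\oplus E'$, and by Lemma 2.6 we may assume that $X$ is a Hilbert space.

Taking $E=f^\perp$ with $f\neq0$ gives $w\ne0$ with $B^*w\in\mathbb Rf$. As $B^*$ is injective, it is therefore onto. For every closed subspace $E$, with orthogonal projection $P_E$, we obtain
$$P_EB^*(E)=P_EB^*(X)=E.\tag{3.5}$$

Suppose that $B$ is not coercive. Then $0$ lies in the spectrum of the positive injective operator $B+B^*$, so there is an orthonormal sequence with $\langle x_n,Bx_n\rangle\to0$. It is weakly null, so a subsequence satisfies $\sum_{i,j}\langle x_i,Bx_j\rangle^2<\infty$. On the closed span $E$ of this subsequence, $P_EB^*$ is compact. This contradicts (3.5).

(b) Put $q(x)=\langle x,Bx\rangle$. Inequality (3.4) says that $q(x)\ge c\|x\|\,\|Bx+\omega(x,w,\cdot)\|$ for all $x,w$. Scaling $w$ gives $\omega=0$.

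If $q(x_n)\to0$ for unit vectors $x_n$, then $Bx_n\to0$. For a unit vector $y$ and $0<t<1$,
$$c(1-t)\big(t\|By\|-\|Bx_n\|\big)\le q(x_n+ty)\le2q(x_n)+2t^2q(y).$$
Let $n\to\infty$, divide by $t$, and let $t\to0$. We get $By=0$, a contradiction. ∎

## 4. Existence Criteria

**Theorem 4.1.** *An arbitrary kernel $\eta$ on $X$ has the proximal property if and only if $\eta=\eta_{B,\omega}$ with $B$ coercive.*

*Moreover, suppose only that* (2.1) *is uniquely solvable for all $u$ and all $\phi=f+\iota_K$, with $f\in X^*$ and $K$ a triangle. Then $\eta=\eta_{B,\omega}$ for some $B,\omega$ as in Definition 2.3.*

**Proof.** We begin with the second assertion. Put $Y=X\times X^*$, identify $X$ with $X\times\{0\}$, and define
$$\langle(p,f),\zeta(v,w)\rangle=\langle p,\eta(v,w)\rangle-\langle v-w,f\rangle.$$
The projections of $(u,f)$ on $K$ are the solutions of (2.1) for $f+\iota_K$. So (T) holds.

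By Lemma 3.1, the pairs $(\eta(v,w),v-w)$ with $v,w$ on one line $w_t=w_0+tx$ are proportional. Their second components fix the factors, so
$$\eta(w_s,w_t)=(s-t)\,\eta(w_1,w_0),\qquad\langle x,\eta(w_1,w_0)\rangle>0.$$
Thus $\eta$ is skew and positive, and $x\mapsto\eta(w+x,w)$ is homogeneous. By Lemma 3.2, the graph of this mapping over any two-dimensional subspace lies in a two-dimensional space. The mapping is therefore linear, and Lemma 3.5 gives $\eta=\eta_{B,\omega}$. If $\eta$ has the proximal property, then $B$ is coercive by Lemma 3.6(a).

Conversely, let $B$ be coercive. Then $\langle x,Bx\rangle^{1/2}$ is an equivalent Hilbert norm on $X$. For fixed $u$, the bilinear form
$$a_u(x,y)=\langle x,By\rangle+\omega(x,y,u)$$
is bounded and coercive. Since $\omega$ is alternating,
$$\langle u-w,\eta_{B,\omega}(v,w)\rangle=-a_u(w-u,v-w).$$
Lemma 2.4 now gives a unique solution of (2.1). ∎

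**Theorem 4.2.** *Let $\dim X\ne2$. An arbitrary kernel has the projection property if and only if it equals $\lambda\eta_{B,\omega}$, where $\lambda$ is a weight and $B$ is coercive. In particular, such a kernel exists only if $X$ is isomorphic to a Hilbert space.*

**Proof.** We have $\eta_{B,\omega}(w+tx,w)=t\,\eta_{B,\omega}(w+x,w)$. So multiplying $\eta_{B,\omega}$ by a weight does not change its projections on convex sets, and sufficiency follows from Theorem 4.1. Necessity follows from Lemma 3.1 if $\dim X=1$, and from Lemmas 3.3–3.5 and 3.6(a) if $\dim X\ge3$. ∎

**Theorem 4.3.** *A kernel on $\mathbb R^2$ has the projection property if and only if it has the form* (3.1), *where $\eta(w,w)=0$, $\lambda$ is a weight, and the unit vectors $d_L$ change sign with the orientation and satisfy* (O) *and* (A).

**Proof.** Lemmas 3.1 and 3.3 give necessity. For sufficiency, formula (3.3) lets us take $\lambda=1$. The kernel is then skew and positive, so projections are unique. Let $c>0$ be the infimum in (A), and let $u\notin K$.

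If $K$ lies in a line $L$, take $p\in L$ with $u-p\perp d_L$. The point of $K$ nearest to $p$ is a projection of $u$.

Next let $K$ be a convex polygon with an interior point $o$. Orient its edge lines $L_i$ counterclockwise. By (O), $n_i=-Rd_{L_i}$ belongs to $\mathcal N_K(w)$ for every $w$ on the $i$-th edge. At a vertex $w$, the vectors $n_i$ and $n_{i+1}$ can be joined in $\mathcal N_K(w)\setminus\{0\}$. Indeed, their segment works unless $n_{i+1}=-n_i$. In that case $\Phi_w(v-w)=\pm d_{L_{i+1}}$ for all $v\in K\setminus\{w\}$, positivity selects the plus sign, and $\mathcal N_K(w)$ is a half-plane.

We obtain a continuous loop $(w(s),n(s))$, with $w(s)$ going once around $\partial K$ and $0\ne n(s)\in\mathcal N_K(w(s))$. By uniqueness, the loops $w(s)+tn(s)$, $t\ge0$, avoid $o$, so they all wind once around it. For large $t$ they therefore wind once around $u$. For $t=0$ the winding number about $u$ is zero. So one of these loops passes through $u$, and $u$ has a projection.

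Finally, let $K$ be any closed convex set with interior, and fix $a\in K$. Direct the convex polygons $Q$ with $a\in Q\subset K$ by inclusion. The projection $w_Q$ of $u$ on $Q$ satisfies $c\|w_Q-a\|\le\|u-a\|$, so a subnet converges to some $w\in K$. Fix $v\in K\setminus\{w\}$ and let $L$ run from $w$ to $v$. We must show that $\langle u-w,d_L\rangle\le0$.

This is clear if $w_Q\in L$ along a subnet. Otherwise we may assume that all $w_Q$ lie strictly on one side of $L$. Fix $v'\in K$ on that side, close to $v$. Eventually $v,v'\in Q$, and the unit directions from $w_Q$ to $v$ and to $v'$ lie on opposite sides of $x_L$, at distance less than $c$ from it.

By (A), the vectors $d',d''$ of these two lines lie in the open half-plane $\langle x_L,\cdot\rangle>0$, as does $d_L$. By (O), $d_L$ is a nonnegative combination of $d'$ and $d''$. Hence $\langle u-w_Q,d_L\rangle\le0$, and we pass to the limit. ∎

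We now return to the hypotheses of [16].

**Theorem 4.4.** *Let $\eta$ be a $\delta$-strongly monotone and $\tau$-Lipschitz kernel on $H$.*

(a) *The mapping $\partial_\eta\phi$ is maximal $\eta$-monotone for every $\phi\in\Gamma(H)$ if and only if $\eta(v,w)=B(v-w)$ with $B$ bounded, linear and coercive. Otherwise it fails to be so for some $\phi=f+\iota_K$, with $f\in H^*$ and $K$ a triangle.*

(b) *Let $\dim H\ge3$. The mapping $\partial_\eta\iota_K$ is maximal $\eta$-monotone for every nonempty closed convex $K$ if and only if $\eta(v,w)=\lambda(v,w)B(v-w)$, with $\lambda>0$ and $B$ as in* (a). *Otherwise it fails to be so for some triangle.*

**Proof.** If $\partial_\eta\phi$ is maximal $\eta$-monotone, then (2.1) is solvable. Two solutions $w,w'$ satisfy $\langle w'-w,\eta(w,w')\rangle\ge0$, so they coincide.

Suppose that this holds for the stated functions on triangles. In case (a), Theorem 4.1 gives $\eta=\eta_{B,\omega}$. In case (b), Lemmas 3.3–3.5 give $\eta=\lambda\eta_{B,\omega}$, and $\lambda>0$ off the diagonal by strong monotonicity. In both cases (3.4) holds with $c=\delta/\tau$, and Lemma 3.6(b) applies.

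Conversely, the range condition follows from Theorem 4.1 applied to $\rho\phi$, or from Theorem 4.2. To obtain $\eta$-monotonicity, add two subgradient inequalities, after cancelling $\lambda$ in case (b). ∎

The next theorem makes no assumption on the kernel. It involves Gustafson's cosine [5],
$$\mu(B)=\inf_{x\ne0}\frac{\langle x,Bx\rangle}{\|x\|\,\|Bx\|}.$$

**Theorem 4.5.** *Let $\eta$ be any kernel on $H$ and let $0<\varepsilon\le1$. The following are equivalent:*

(i) *System* (2.2) *has exactly one solution for all $\phi\in\Gamma(H)$, all $z\in H$ and all linear $T$ with $\|T\|<\varepsilon$.*

(ii) *$\eta(v,w)=B(v-w)$, where $B$ is bounded, linear and coercive, and $\varepsilon\le\mu(B)$.*

**Proof.** Assume (i). Taking $T=0$ gives the proximal property, so $\eta=\eta_{B,\omega}$. By Lemma 3.6(b), it suffices to prove (3.4) with $c=\varepsilon$.

Suppose that it fails. Then there are a point $a$ and a unit vector $x$ such that $d=\eta(a+x,a)$ satisfies $0<\langle x,d\rangle<\varepsilon\|d\|$. Put $L=a+\mathbb Rx$, $\phi=\iota_L$ and
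$$Ty=-\frac{\langle x,d\rangle}{\|d\|^2}\,\langle y,x\rangle\,d.$$
Then $\|T\|<\varepsilon$ and $\partial_\eta\phi=d^\perp$ on $L$. Since $\langle x+Tx,d\rangle=0$, the function $\langle y+Ty,d\rangle$ equals a constant $k$ on $L$. Pairing the three inclusions (2.2) with $d$ and adding gives $\langle z,d\rangle=k$. For every other $z$ the system has no solution, a contradiction.

Assume (ii). By Theorem 4.1, $J=(I+\partial_\eta\phi)^{-1}$ is everywhere defined and single-valued. With $h=Jy-Jy'$, $\eta$-monotonicity gives $\langle h,Bh\rangle\le\langle y-y',Bh\rangle$. So $J$ is $1/\mu(B)$-Lipschitz, and $F(y)=J(z-Ty)$ is a contraction. The system reads $u=Fv$, $v=Fw$, $w=Fu$, and it has exactly one solution. ∎

**Corollary 4.6.** *Let $\dim H\ge3$, and let $\eta$ be continuous, skew, $\delta$-strongly monotone and $\tau$-Lipschitz. Assume the diagonal quasiconcavity condition of Ding and Luo* [2]:
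$$\min_i\langle u-w,\eta(v_i,w)\rangle\le0\quad\text{whenever }u\in H\text{ and }w\in\operatorname{conv}\{v_1,\dots,v_m\}.$$
*Then $\eta(v,w)=\lambda(v,w)B(v-w)$, with $\lambda>0$ and $B$ bounded, linear and coercive.*

**Proof.** Let $K$ be a triangle. By the KKM lemma and compactness, the closed sets $\{w\in K:\langle u-w,\eta(v,w)\rangle\le0\}$, $v\in K$, have a common point. Uniqueness is automatic, so (T) holds. Apply Lemmas 3.3–3.5 and 3.6(b). ∎

**Example 4.7.** (a) *The trilinear term occurs.* The kernel $v-w+v\times w$ on $\mathbb R^3=\mathbb C\times\mathbb R$ has the proximal property. Its projection on $\mathbb C\times\{0\}$ is $(z,t)\mapsto(z/(1+it),0)$. The fibres form the Hopf family of pairwise skew lines; see [14].

(b) *Dimension two is exceptional.* Let $\psi(x)=(x_1^3,x_2^3)/\|x\|^2$ and $\psi(0)=0$. The kernel $\psi(v-w)$ is $\frac12$-strongly monotone and $1$-Lipschitz, and it satisfies (O). So it has the projection property, although it is not a weighted linear kernel. It belongs to the setting of [10].

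(c) *Unbounded sets are needed in Theorems 4.2 and 4.3.* On $\mathbb R^n$, $n\ge2$, put $\eta(w,w)=0$ and otherwise $\eta(v,w)=(v_i-w_i)e_i$, where $i$ is the first index with $v_i\ne w_i$. Every point has a unique projection on every compact convex set, found by minimizing $|u_1-w_1|$, then $|u_2-w_2|$, and so on. Yet (A) fails.

(d) *Uniqueness cannot be omitted.* Let $b:H\to[1,2]$ be continuous and nonconstant, and put $\eta(v,w)=b(w)(v-w)$. The ordinary proximal point $w_s$ of $u$ for $\phi/s$ depends continuously on $s$. So $s=b(w_s)$ for some $s\in[1,2]$, and this $w_s$ solves (2.1). The kernel is not skew, so by Theorem 4.1 uniqueness must sometimes fail.

**Remark 4.8.** These results concern kernels that serve all lower semicontinuous convex functions, or all closed convex sets. Other kernels may still admit particular maximal $\eta$-monotone mappings, and our theorems do not restrict the use of [16] for those.
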